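# Beyond Small Heterogeneity: Exact Conditions for a Unique Client Equilibrium in Federated Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the federated unlearning (FU) game of Shao, Lin, Zhang, Yang and Luo, a server pays the remaining clients to participate, and each participant pulls the model toward its own distribution. Their main theorem asserts that the clients' Nash equilibrium is unique when the diameter of their kernel mean embeddings is small. We replace this condition by a necessary and sufficient one. The equilibrium is unique for all nonzero net costs exactly when the embeddings are affinely independent and satisfy finitely many explicit inequalities involving circumspheres. The criterion is scale-free and covers arbitrarily heterogeneous federations. We also find sharp bounds on the diameter. When all clients are paid below cost, our bound exceeds the earlier one by a factor of at least 9.5, and by more than $\sqrt2N$ for $N$ equally weighted clients. When some client is paid above cost, we obtain the exact threshold for every choice of weights, costs and payments. The earlier condition turns out to be insufficient as stated: it permits $2^{N/2-1}$ equilibria.

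## 1 Introduction

Federated unlearning removes the influence of departing clients from a jointly trained model [1]. It usually requires work from the clients who stay. Shao et al. [2] model this as a Stackelberg game in which the server announces payments and the clients choose how much data to contribute. The server can predict the effect of its payments if the clients' Nash equilibrium (NE) is unique.

Theorem 5.5 of [2] asserts uniqueness whenever

$$
D<\frac{3\alpha_k(1-\alpha_k)^2}{4}\sqrt{\frac{3|c_k-p_k|}{\lambda}}\qquad\text{for every client }k. \tag{1}
$$

Here $D$ is the largest distance between two clients' embeddings, and $\lambda$ weights the loss of local performance. Client $k$ has data share $\alpha_k$, unit cost $c_k$ and unit payment $p_k$. This condition has two limitations.

1. *It excludes substantial heterogeneity.* The bound vanishes as any client's share shrinks, or as any payment approaches the corresponding cost.

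2. *It ignores how the distributions are arranged.* Two federations with the same diameter can have very different sets of equilibria.

A server that optimizes its payments needs a guarantee that holds across payment schemes. This raises our first question.

***RQ1**: Which federations have a unique equilibrium whatever the costs and payments?*

We reduce the game to a scalar equation along a path of concave programs. The slope of that equation has a geometric formula, and its sign is controlled by finitely many coalitions. The answer depends on all pairwise distances. Since a server may know only their maximum, we also ask:

***RQ2**: What is the largest bound on $D$ that guarantees uniqueness?*

Our contributions are the following.

- *We give a necessary and sufficient condition for uniqueness.* Theorem 5.2 treats any open set of net costs. Theorem 5.3, our main result, gives a finite criterion for uniqueness under all nonzero net costs. It holds, for example, for hierarchical heterogeneity of any magnitude.
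- *We find sharp diameter bounds* (Theorem 5.6). For affinely independent embeddings and payments below cost, the factor $\alpha_k(1-\alpha_k)^2$ in (1) can be replaced by $\sqrt2$, and by no larger constant. If some payment exceeds cost, we determine the exact threshold.
- *We show that (1) needs correction.* It allows exponentially many equilibria, even for affinely independent embeddings (Theorem 5.8). Section 6 gives a three-client counterexample that can be checked by hand.

All proofs are in Appendices A–J.

## 2 Related Work & Preliminaries

### 2.1 Related Work

Incentives for FU have been studied in connection with data revocation and user retention [3]. The closest work is [2], from which we take the model and the concavity of each client's utility. Recent papers prove uniqueness of equilibrium in games of unlearning audits [4] and data retention [5], or analyze payments under heterogeneous data quality [6]. These concern different payoffs, and we know of no later uniqueness theorem for the game of [2].

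Costly influence over a common decision is also studied in political economy [7, 8]. Our reduction to total participation follows the share-function method for contests [9]. Here, however, a best response also depends on a vector aggregate, and the resulting share function need not be monotone. Exact uniqueness criteria based on Jacobian signs are classical for linear complementarity problems [10] and Cournot markets [11]. Theorem 5.2 is in that tradition.

We use several known geometric ideas. Maximizing a weighted variance is dual to the smallest enclosing ball problem [12]. Nonobtuse simplices, their faces and their connection with networks are treated by Fiedler [13]. The extremal configuration in Corollary 5.5(c) is Schütte's [14]. The construction for Theorem 5.8 draws on quadratic programs with one negative eigenvalue [15] and on the tent-map expansion of the square function, as used in [16].

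### 2.2 Preliminaries

**2.2.1 Client embeddings.** Let $\mathcal N$ be the set of $N$ remaining clients. Their weights $\alpha_i>0$ sum to one. Client $i$'s distribution has kernel mean embedding $\mu_i$ in a Hilbert space. Write

$$
\Delta_{ij}=\|\mu_i-\mu_j\|^2,\qquad D^2=\max_{i,j}\Delta_{ij},\qquad \mu_J=\frac{\sum_{j\in J}\alpha_j\mu_j}{\sum_{j\in J}\alpha_j}\quad(\emptyset\ne J\subseteq\mathcal N).
$$

We assume $D>0$. We call the embeddings *independent* if they are affinely independent. The experiments in [2] use empirical embeddings with a Gaussian kernel. That kernel is strictly positive definite, so such embeddings are independent whenever each client holds a sample point that no other client holds.

Our examples are given as Euclidean configurations, which are embeddings of point masses under the linear kernel. Up to similarity, they also occur under the Gaussian kernel, because the distributions on $N$ distinct points embed onto an $(N-1)$-dimensional simplex.

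**2.2.2 Circumspheres.** Suppose the embeddings are independent, and let $I\subseteq\mathcal N$ be nonempty. Let $P_I$ be the orthogonal projection onto the affine hull of $\{\mu_i:i\in I\}$, and put $h_I(z)=\|z-P_Iz\|$. This hull contains a unique point $o_I$ equidistant from all $\mu_i$ with $i\in I$. We denote the common distance by $R_I$.

## 3 System Model and Problem Formulation

### 3.1 Utilities and Strategies of Players

The server offers payments $p_i\ge0$. Client $i$ has cost $c_i>0$ and chooses a participation level $x_i\in[0,1]$. We use the coordinates $y_i=\alpha_ix_i$, so that $y$ ranges over $B=\prod_i[0,\alpha_i]$. For $y\neq0$, define

$$
S(y)=\sum_iy_i,\qquad m(y)=\frac{\sum_iy_i\mu_i}{S(y)},\qquad d_i(y)=\|m(y)-\mu_i\|^2 .
$$

We call $S$ the *mass* and $m$ the *aggregate embedding*. With $\lambda>0$ denoting the parameter $\hat\lambda_q$ of [2], client $i$'s utility is

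$$
U_i=-\lambda d_i(y)+(p_i-c_i)x_i=-\lambda\big(d_i(y)+2\kappa_iy_i\big),\qquad \kappa_i:=\frac{c_i-p_i}{2\lambda\alpha_i}. \tag{2}
$$

We call $\kappa_i$ the *net cost*. Client $i$ is *underpaid* if $\kappa_i>0$ and *overpaid* if $\kappa_i<0$. In this notation, (1) reads

$$
D^2<\tfrac{27}{8}\,\alpha_k^3(1-\alpha_k)^4\,|\kappa_k|\qquad\text{for all }k. \tag{3}
$$

**Throughout, all net costs are nonzero**, as (1) also requires. A sole participant paid exactly its cost would be indifferent among all positive participation levels.

### 3.2 Two-Stage Decision Framework

The server moves first, and the clients respond simultaneously. The aggregate is undefined at $y=0$, so we exclude that profile.

**Definition 3.1 (Nash Equilibrium).** A profile $y\in B\setminus\{0\}$ is an NE if no client gains by a unilateral deviation within $B\setminus\{0\}$.

The equilibria in our counterexamples to (1) have at least two participants. They are therefore unaffected by any convention at $y=0$.

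For a profile $y$, let $I(y)=\{i:0<y_i<\alpha_i\}$ be its *partial* participants and $C(y)=\{i:y_i=\alpha_i\}$ its *full* participants. We call $y$ *split* if both sets are nonempty.

## 4 Quantifying Heterogeneity Effects

We first reduce the equilibrium conditions to one scalar equation. We then express the slope of that equation through the geometry of the embeddings.

### 4.1 Measuring Heterogeneity by Weighted Dispersion

For $s>0$, define

$$
W(y)=\min_z\sum_iy_i\|\mu_i-z\|^2,\qquad Y(s)=\operatorname*{argmax}_{y\in B}\big[W(y)-s\,\kappa^\top y\big].
$$

**Lemma 4.1 (Scalar Reduction).**

(i) A nonzero $y\in B$ belongs to $Y(s)$ if and only if, for all $i$,

$$
y_i>0\ \Rightarrow\ d_i(y)\ge s\kappa_i,\qquad\quad y_i<\alpha_i\ \Rightarrow\ d_i(y)\le s\kappa_i. \tag{4}
$$

It is an NE if and only if this holds with $s=S(y)$.

(ii) All nonzero elements of $Y(s)$ have the same aggregate embedding.

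(iii) There is $\bar s\in(0,\infty]$ such that the optimal value is positive exactly when $s<\bar s$, and $Y(s)=\{0\}$ when $s>\bar s$. For $s<\bar s$, every maximizer has a full participant.

(iv) For independent embeddings and $s<\bar s$, the maximizer $y(s)$ is unique and continuous in $s$.

For independent embeddings, the equilibria of mass below $\bar s$ thus correspond to the solutions of

$$
\psi(s):=S(y(s))/s=1 .
$$

### 4.2 Participation Strategies under Heterogeneity

In this subsection the embeddings are independent.

**Definition 4.2 (Spherical Excess).** For nonempty $I\subseteq\mathcal N$, let

$$
\Gamma_I(z)=\|z-o_I\|^2-R_I^2-4h_I(z)^2=\|P_Iz-o_I\|^2-R_I^2-3h_I(z)^2. \tag{5}
$$

The excess is positive when $z$ projects outside the circumsphere of $I$ and lies sufficiently close to its affine hull.

**Lemma 4.3 (Slope Formula).** For all but finitely many $s\in(0,\bar s)$, with $I=I(y(s))$ and $m=m(y(s))$,

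$$
\frac{s\,\psi'(s)}{\psi(s)}=\begin{cases}-1,& I=\emptyset,\\[2pt] \dfrac{\Gamma_I(m)}{2h_I(m)^2},& I\ne\emptyset.\end{cases} \tag{6}
$$

The net costs do not appear explicitly on the right. The next lemma reduces the sign of this expression to finitely many tests.

**Lemma 4.4 (Reduction to Coalitions).** Let $y$ be split, let $I=I(y)$, and suppose $\Gamma_I(m(y))\ge0$. Then $\Gamma_I(\mu_J)>0$ for some nonempty $J$. Moreover, arbitrarily small changes of $(y_i)_{i\in I}$ can make $\Gamma_I(m(y))$ strictly positive.

## 5 Strategic Equilibrium in FU

Section 5.1 answers the two research questions. Section 5.2 draws the consequence for the server.

### 5.1 Client Participation Strategies and Equilibrium

Call an NE $y$ *strictly complementary* if $d_i(y)\neq\kappa_iS(y)$ for every $i\notin I(y)$.

**Proposition 5.1 (Existence and Multiplicity).** An NE exists. If the embeddings are independent and some split, strictly complementary NE $y$ has $\Gamma_{I(y)}(m(y))>0$, then there are at least three equilibria.

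On an open set of net costs, this is the only obstruction to uniqueness.

**Theorem 5.2 (Uniqueness on a Set of Net Costs).** Let the embeddings be independent, and let $\mathcal K\subseteq(\mathbb R\setminus\{0\})^N$ be open. The NE is unique for every $\kappa\in\mathcal K$ if and only if $\Gamma_{I(y)}(m(y))<0$ at every split profile $y$ that is an NE for some $\kappa\in\mathcal K$. If this fails, some $\kappa\in\mathcal K$ has at least three equilibria.

When all net costs are allowed, the condition involves only the weights and embeddings.

**Theorem 5.3 (Necessary and Sufficient Condition for Uniqueness).** Fix the weights and embeddings. The NE is unique for all costs and payments with $p_i\ne c_i$ for every $i$ if and only if the embeddings are independent and

$$
\boxed{\ \|\mu_J-o_I\|^2\le R_I^2+4\,h_I(\mu_J)^2\quad\text{for all nonempty }I,J\subseteq\mathcal N.\ } \tag{7}
$$

If independence fails, some net costs give a continuum of equilibria. If independence holds and (7) fails, some net costs give at least three.

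*Remark 5.4.* Condition (7) is invariant under rescaling of the embeddings, so it places no limit on $D$.

Theorem 5.2 also settles the case of fixed costs and arbitrary positive payments. By (4), the split profiles to be tested are then exactly those with $2\lambda\alpha_id_i(y)<c_iS(y)$ for all $i\notin C(y)$.

Several natural families satisfy (7) for all weights.

**Corollary 5.5 (Uniqueness at Every Scale).** The NE is unique for all weights and all nonzero net costs in each of the following cases.

(a) *Nonobtuse simplices.* The embeddings are independent, and each $P_{\mathcal N\setminus\{k\}}\mu_k$ lies in the convex hull of the other embeddings. For $N=3$, this condition is also necessary.

(b) *Hierarchical heterogeneity.* The clients are the leaves of a rooted tree whose edges carry nonzero, pairwise orthogonal vectors. Each $\mu_i$ is a common vector plus the sum of the vectors on the path from the root to $i$.

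(c) *Comparable distances.* We have $N\ge3$ and $D^2<\frac{n}{n-1}\min_{i\ne j}\Delta_{ij}$, where $n=\lceil N/2\rceil$. This constant is optimal for $N=3$ and for every even $N$.

We now turn to bounds on $D$. Let $A$ be the total weight of the overpaid clients. Let $\kappa_{(2)}$ be the second smallest *distinct* positive net cost, with $\kappa_{(2)}=\infty$ if there is none. Define

$$
D_*^2=\begin{cases}\frac{27}{4}\min_k\alpha_k\kappa_k,& A=0,\\[2pt] A\,\kappa_{(2)},& A>0.\end{cases} \tag{8}
$$

**Theorem 5.6 (Sharp Heterogeneity Bounds).**

(i) If $D\le D_*$, all equilibria have the same mass and aggregate embedding. If the embeddings are also independent, the NE is unique.

(ii) For any weights and net costs with $A>0$, and any $D'>D_*$, there are independent embeddings with $D<D'$ and at least three equilibria.

(iii) Let $A=0$ and $N\ge3$. The constant $27/4$ cannot be increased, even for independent embeddings. For no fixed weight vector can it be replaced by a constant larger than $8$.

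*Remark 5.7.* The comparison with (1) is as follows.

1. *All clients underpaid.* The condition $D\le D_*$ reads $D\le\frac{3\sqrt2}{4}\sqrt{3(c_k-p_k)/\lambda}$ for all $k$. Since $\alpha(1-\alpha)^2\le4/27$, this enlarges (1) by a factor of at least $27\sqrt2/4>9.5$. With equal weights, the factor exceeds $\sqrt2N$.

2. *Some client overpaid.* By (ii), no valid bound on $D$ in terms of the weights, costs, payments and $\lambda$ can exceed $D_*$.

3. *Independence cannot be dropped.* Take three clients with $\mu_1\ne\mu_2=\mu_3$ and a large common net cost $\kappa_0$. Then (1) holds, but every profile with $y_1=y_2+y_3=D^2/(8\kappa_0)$ is an NE.

Adding independence to (1) does not repair it.

**Theorem 5.8 (Exponentially Many Equilibria).** For every even $N\ge4$, there is an instance with independent embeddings that satisfies (1) and has at least $2^{N/2-1}$ equilibria.

### 5.2 Server's Optimal Payment

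Under the criterion of Theorem 5.3, the server can choose a target profile and read off the cheapest payments that enforce it.

**Corollary 5.9 (Unique Implementation).** Assume independence and (7). Let $y$ have at least two participants, and put $\theta_i=2\lambda\alpha_id_i(y)/S(y)$. Some payment scheme makes $y$ an NE if and only if $\theta_i\le c_i$ for all $i\notin C(y)$. In that case the coordinatewise smallest such scheme is

$$
p_i=\begin{cases}\max\{0,c_i-\theta_i\},&y_i>0,\\0,&y_i=0,\end{cases}
$$

and $y$ is its only NE.

In particular, the server can always enforce full participation, whose aggregate is the retraining target $\mu_{\mathcal N}$. The least total payment that does so is $\sum_i\max\{0,\,c_i-2\lambda\alpha_i\|\mu_{\mathcal N}-\mu_i\|^2\}$.

## 6 Numerical Example

### 6.1 Setup

Take $\lambda=1$, $A=10^{-4}$ and the following three clients.

| Client | $\mu_i$ | $\alpha_i$ | $c_i-p_i$ | $A\kappa_i$ | Square of the bound in (1) |
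|---|---|---|---|---|---|
| 1 | $(0,0)$ | $0.0001$ | $-2\cdot10^{10}$ | $-10^{10}$ | $>337$ |
| 2 | $(8,0)$ | $0.5$ | $10000$ | $1$ | $>263$ |
| 3 | $(16,2)$ | $0.4999$ | $324935$ | $32.5$ | $>8500$ |

The embeddings are independent and $D^2=260$, so (1) holds.

### 6.2 Results

Both profiles below satisfy (4) with $s=S$, so both are equilibria.

| $y$ | $m$ | $d_2$ | $\kappa_2S$ | $d_3$ | $\kappa_3S$ |
|---|---|---|---|---|---|
| $(A,3A,0)$ | $(6,0)$ | $4$ | $4$ | $104$ | $130$ |
| $(A,0,A)$ | $(8,1)$ | $1$ | $2$ | $65$ | $65$ |

Clients 2 and 3 pull in nearly the same direction, and either can free-ride on the other. Both of our conditions fail, as they must: $D_*^2=32.5<D^2$, and $\Gamma_{\{2,3\}}(\mu_1)=128-256/17>0$.

## 7 Conclusion

We characterized the federations whose client equilibrium is unique under all nonzero net costs, and we obtained sharp guarantees in terms of the diameter alone. Three questions remain open: the complexity of testing the exponentially many inequalities (7), the best constant in Corollary 5.5(c) for odd $N\ge5$, and the exact diameter threshold for each individual parameter vector with $A=0$.

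## A Proof for Lemma 4.1 (Scalar Reduction)

(i) As a minimum of linear functions, $W$ is concave and positively homogeneous. For $y\ne0$, the minimum is attained at $z=m(y)$. Hence $W=\sum_iy_id_i$ and $\partial_iW=d_i$. Also $0\le W\le SD^2$, so $W$ is continuous at $0$. Thus (4) is the optimality condition of the concave program defining $Y(s)$.

Let $S_{-i}=S-y_i$. If $S_{-i}>0$, then

$$
d_i=\frac{\|\sum_{j\ne i}y_j(\mu_j-\mu_i)\|^2}{(S_{-i}+y_i)^2}.
$$

If $S_{-i}=0$, then $d_i=0$ for all $y_i>0$. In both cases $U_i$ is concave in $y_i$, with derivative $2\lambda(d_i/S-\kappa_i)$. The best-response conditions are therefore (4) with $s=S$.

(ii) Let $y,y'$ be nonzero, with masses $S,S'$ and aggregates $m,m'$. Decomposing the variance gives

$$
W(y+y')=W(y)+W(y')+\frac{SS'}{S+S'}\|m-m'\|^2 .
$$

If both are maximizers and $m\ne m'$, their midpoint has a strictly larger value, which is impossible.

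(iii) If some client is overpaid, its participation alone gives a positive value, and we set $\bar s=\infty$. Otherwise set $\bar s=\max_{y\ne0}W(y)/\kappa^\top y$. This maximum exists by homogeneity and is positive because $D>0$. The first two assertions follow. A profile of positive value with no full participant can be scaled up, so it is not optimal.

(iv) By (ii) and independence, any two nonzero maximizers are proportional. Their values are equal and positive, so they coincide. Continuity follows from Berge's maximum theorem. ∎

## B Proof for Lemma 4.3 (Slope Formula)

By (4), the graph of $y(s)$ is semialgebraic. A semialgebraic function of one variable is $C^1$ outside a finite set, and a semialgebraic subset of the line is a finite union of points and intervals [17]. After deleting finitely many points, we may therefore work on an interval where $y(s)$ is $C^1$ and the sets $I$ and $C\neq\emptyset$ are constant. A dot denotes $s\,\frac{d}{ds}$.

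If $I=\emptyset$, then $S$ is constant and (6) follows. Suppose $I\neq\emptyset$. Put $v=m-P_Im$ and $h=\|v\|$. Independence and $C\neq\emptyset$ give $h>0$.

1) Since $P_I$ is affine, the vector $Sv=\sum_{k\in C}\alpha_k(\mu_k-P_I\mu_k)$ is constant. Also, $v$ is orthogonal to the derivative of $P_Im$. Hence

$$
\langle v,\dot m\rangle=\langle v,\dot v\rangle=-h^2\,\dot S/S .
$$

2) For $i\in I$ we have $d_i=s\kappa_i$, so $2\langle m-\mu_i,\dot m\rangle=d_i$. Write $P_Im=\sum_{i\in I}q_i\mu_i$ with $\sum_i q_i=1$. Multiplying by $q_i$ and summing gives

$$
\begin{aligned}
2\langle v,\dot m\rangle=\sum_{i\in I}q_id_i&=\|m-o_I\|^2-2\langle m-o_I,P_Im-o_I\rangle+R_I^2\\
&=R_I^2-\|m-o_I\|^2+2h^2 .
\end{aligned}
$$

3) Comparing the two expressions yields

$$
\frac{\dot S}{S}=\frac{\|m-o_I\|^2-R_I^2}{2h^2}-1 .
$$

Since $\dot\psi/\psi=\dot S/S-1$, this proves (6). ∎

## C Proof for Lemma 4.4 (Reduction to Coalitions)

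If $|I|=1$, then $\Gamma_I(m)=-3h_I(m)^2<0$. So $|I|\ge2$.

Let $C=C(y)$ and $\pi(z)=\|z-o_I\|^2-R_I^2$. Then $\pi(\mu_i)=0$ for $i\in I$. Keeping the coordinates outside $I$ fixed, the variance identity gives

$$
S^2\,\Gamma_I(m)=S\sum_{k\in C}\alpha_k\pi(\mu_k)-\sum_{k<l}y_ky_l\Delta_{kl}-4\Big\|\sum_{k\in C}\alpha_k(\mu_k-P_I\mu_k)\Big\|^2 .
$$

This polynomial is affine in each variable $y_i$, $i\in I$, separately. It is not identically zero, because the coefficient of $y_iy_j$ is $-\Delta_{ij}$ for distinct $i,j\in I$.

Take any box containing $(y_i)_{i\in I}$ in its interior. The polynomial is determined by its values at the corners, so these do not all vanish. Its value at $y$ is nonnegative and is an average of the corner values with strictly positive coefficients. Hence some corner value is positive.

The corners of $\prod_{i\in I}[0,\alpha_i]$ have aggregates $\mu_J$ with $C\subseteq J\subseteq C\cup I$. This proves the first assertion. Small boxes give the second. ∎

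## D Proof for Proposition 5.1 (Existence and Multiplicity)

*Existence.* The set $\Sigma(s)=\{S(y):y\in Y(s)\}$, with $S(0)=0$, is a nonempty compact subinterval of $[0,1]$. Its graph is closed by Berge's theorem. Therefore

$$
E_+=\{s:\max\Sigma(s)\ge s\},\qquad E_-=\{s:\min\Sigma(s)\le s\}
$$

are closed in $(0,\infty)$ and cover it. Each point of $E_+\cap E_-$ is the mass of an NE. By connectedness, every interval meeting both sets contains such a point. Lemma 4.1(iii) puts all sufficiently small $s$ in $E_+$, and $1\in E_-$. So an NE exists.

*Multiplicity.* Let $y$ be as in the statement, and put $s_0=S(y)$. The optimal value at $s_0$ is $\sum_{i\in C(y)}\alpha_i(d_i-s_0\kappa_i)>0$. Hence $s_0<\bar s$ and $y=y(s_0)$.

By continuity, strict complementarity and (4), the sets of partial and full participants are constant near $s_0$. By (6), $\psi$ is strictly increasing there. So there are $s_1<s_0<s_2<\bar s$ with $\psi(s_1)<1<\psi(s_2)$. Then $s_1\in E_-\setminus E_+$ and $s_2\in E_+\setminus E_-$. The connectedness argument gives two further equilibria, with masses in $(0,s_1)$ and $(s_2,1]$. ∎

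## E Proof for Theorem 5.2 (Uniqueness on a Set of Net Costs)

*Necessity.* Let $y$ be a split NE for $\kappa\in\mathcal K$, with $I=I(y)$ and $\Gamma_I(m(y))\ge0$. By Lemma 4.4, a small change of its partial coordinates makes the excess positive. Reset $\kappa_i=d_i/S$ for $i\in I$. Lower the net costs of the full participants and raise those of the nonparticipants, so that their inequalities in (4) hold strictly. All these changes can be made arbitrarily small, so the new vector lies in $\mathcal K$. Proposition 5.1 gives three equilibria.

*Sufficiency.* Fix $\kappa\in\mathcal K$. Choose $\eta\in(0,1)$ such that $\kappa/t\in\mathcal K$ whenever $|t-1|<\eta$.

1) By (4), $y(s)$ is an NE for the net costs $\kappa/\psi(s)$. It also has a full participant. The hypothesis, (6) and continuity show that $\psi$ is strictly decreasing on each component of the open set $\{s:|\psi(s)-1|<\eta\}$.

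2) Suppose $\psi(s_0)=1$, and take $s_1>s_0$ in the same component. Then $\psi<1$ on $(s_0,s_1]$. By step 1, $\psi$ cannot cross the level $\psi(s_1)$ upward. Hence

$$
\psi\le\psi(s_1)<1\quad\text{on }[s_1,\bar s). \tag{9}
$$

So at most one NE has mass below $\bar s$.

3) No NE has mass above $\bar s$. At most one has mass exactly $\bar s$, by Lemma 4.1(ii) and independence. Suppose such an NE $y^*$ exists. Every limit point $\bar y$ of $y(s)$ as $s\uparrow\bar s$ lies in $Y(\bar s)$ and has a full participant. It is proportional to $y^*$, and $y^*\in B$, so $\bar y\ge y^*$. Thus $\liminf_{s\uparrow\bar s}\psi(s)\ge1$. By (9), there is then no NE of smaller mass.

There is therefore at most one NE, and Proposition 5.1 supplies one. ∎

## F Proof for Theorem 5.3 (Necessary and Sufficient Condition)

As costs and payments vary, $\kappa$ ranges over all of $\mathcal K=(\mathbb R\setminus\{0\})^N$. Condition (7) says that $\Gamma_I(\mu_J)\le0$ for all nonempty $I,J$.

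1) Assume independence and (7). By Lemma 4.4, $\Gamma_{I(y)}(m(y))<0$ at every split profile. Theorem 5.2 gives uniqueness.

2) Assume independence and $\Gamma_I(\mu_J)>0$. Then $J\not\subseteq I$, since $\Gamma_I\le0$ on the convex hull of $\{\mu_i:i\in I\}$. Start with the profile in which the members of $J$ participate fully and all others abstain. Move every coordinate in $I$ slightly into the interior of its interval. This gives a split profile $y$ with $I(y)=I$ and $\Gamma_I(m(y))>0$.

This profile has at least two participants, so independence gives $d_i>0$ for all $i$. It is an NE for $\kappa_i=d_i/S$. By Theorem 5.2, some net costs give at least three equilibria.

3) Assume dependence, and choose $v\neq0$ with $\sum_iv_i=0$ and $\sum_iv_i\mu_i=0$. Since $D>0$, the aggregate takes infinitely many values on the interior of $B$. Choose an interior $y$ with $m(y)\neq\mu_i$ for all $i$, and put $\kappa_i=d_i/S>0$. For small $|t|$, the profiles $y+tv$ have the same mass and aggregate as $y$. All of them are equilibria by (4). ∎

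## G Proof for Corollary 5.5 (Uniqueness at Every Scale)

Let $Q$ be the convex hull of the embeddings. By (5) and Theorem 5.3, it suffices to prove independence and

$$
\|P_Iz-o_I\|\le R_I\qquad\text{for all }z\in Q\text{ and nonempty }I. \tag{10}
$$

**(a)** Each affine map $P_{\mathcal N\setminus\{k\}}$ sends the vertices of $Q$ into $Q$, so it preserves $Q$. Given $z\in Q$, choose $z^*$ nearest to $P_Iz$ in the compact set $\{z'\in Q:P_Iz'=P_Iz\}$. If $z^*$ had a positive barycentric coordinate at some $k\notin I$, then $P_{\mathcal N\setminus\{k\}}z^*$ would be a strictly nearer point of that set. So $z^*$ lies in the convex hull of $\{\mu_i:i\in I\}$ and equals $P_Iz$. This gives (10).

For necessity when $N=3$, independence is required by Theorem 5.3. Suppose the triangle has an obtuse angle at $\mu_1$, and put $z=\mu_1+t(\mu_3-\mu_1)$. Then

$$
\Gamma_{\{1,2\}}(z)=t\langle\mu_3-\mu_1,\mu_1-\mu_2\rangle+O(t^2)>0
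$$

for small $t>0$. Suitable weights give $z=\mu_{\{1,3\}}$, which violates (7).

**(b)** Each leaf has its own edge, so the embeddings are independent. Let $\xi_e$ be the edge vectors, fix $k$, and let $\sum_{i\ne k}q_i=1$. Then

$$
\Big\|\mu_k-\sum_{i\ne k}q_i\mu_i\Big\|^2=\sum_eF_e^2\|\xi_e\|^2,
$$

where $F$ is the flow on the tree with unit supply at $k$ and demand $q_i$ at each other leaf $i$. If $q_i<0$, some path carries positive flow from $i$ to a leaf $j$ with $q_j>0$. Slightly raising $q_i$ and lowering $q_j$ reduces the flow along this path, and hence the sum. The minimizing $q$ is therefore nonnegative, and (a) applies.

**(c)** Put $\delta^2=\min_{i\ne j}\Delta_{ij}$ and rescale so that $D^2+\delta^2=2$. Let $\epsilon=1/(2n-1)$, so that $1+\epsilon=2n\epsilon$. The matrix $K_{ij}=1-\Delta_{ij}$ has unit diagonal, and its other entries have absolute value below $\epsilon$. Since $N\le2n$, it is strictly diagonally dominant and hence positive definite. For $\sum_iv_i=0$ we have $\|\sum_iv_i\mu_i\|^2=\frac12v^\top Kv$. This proves independence.

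Fix $F\subseteq\mathcal N$ with $|F|\ge2$, and restrict $K$ to $F$. Write $o_F=\sum_{i\in F}b_i\mu_i$ with $\sum_ib_i=1$. Expanding about $o_F$ shows that $\sum_jb_j\Delta_{ij}=2R_F^2$ for each $i\in F$. Thus $Kb=\nu\mathbf 1$, where $\nu=b^\top Kb>0$. We claim that every $b_k\le1/2$.

1) Suppose $b\ge0$, and take $j\ne k$. Since $D^2\le2\delta^2$,

$$
(b_k-b_j)\Delta_{kj}=\sum_{l\ne j,k}b_l(\Delta_{kl}-\Delta_{jl})\le(1-b_k-b_j)\Delta_{kj}.
$$

Hence $b_k\le1/2$.

2) Otherwise write $b=u+\beta(u-v)$, where $\beta>0$ and $u,v$ are probability vectors with disjoint supports. From $(u-v)^\top Kb=0$ we get $(u-v)^\top Ku<0$. If $u$ has $r$ nonzero entries, it follows that

$$
\epsilon(2n/r-1)\le u^\top Ku<v^\top Ku\le\epsilon .
$$

So $r>n$, and $v$ has at most $n-1$ nonzero entries. Some $j$ therefore has $b_j\le-\beta/(n-1)$. Since $\|b\|_1=1+2\beta$, row $j$ of $Kb=\nu\mathbf1$ gives

$$
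0<\nu\le\epsilon\big(1+2\beta-2n|b_j|\big)\le\epsilon\Big(1-\frac{2\beta}{n-1}\Big).
$$

In particular, $2\beta<n-1$. If $b_k>0$, row $k$ gives $\nu\ge\epsilon(2nb_k-1-2\beta)$. Combining these bounds,

$$
2nb_k\le2+2\beta\,\frac{n-2}{n-1}\le n .
$$

This proves the claim.

3) Take $k\notin I$ and $F=I\cup\{k\}$, and put $h=h_I(\mu_k)$. We have $P_Io_F=o_I$ and $o_F-o_I=b_k(\mu_k-P_I\mu_k)$. Therefore

$$
R_I^2+b_k^2h^2=R_F^2=\|P_I\mu_k-o_I\|^2+(1-b_k)^2h^2 .
$$

So $\|P_I\mu_k-o_I\|^2-R_I^2=(2b_k-1)h^2\le0$. Thus (10) holds at the vertices of $Q$, and by convexity on all of $Q$.

For optimality when $N=2n$, take two regular simplices in orthogonal subspaces, each with $n$ vertices, center $0$ and circumradius $1$. The squared distances are $2$ and $2n/(n-1)$. The points are affinely dependent, so uniqueness fails by Theorem 5.3. For $N=3$, take an isosceles triangle whose apex angle slightly exceeds $\pi/2$, and apply (a). ∎

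## H Proof for Theorem 5.6 (Sharp Heterogeneity Bounds)

**(i)** It suffices to show that all equilibria have the same mass. Lemma 4.1(ii) then gives the same aggregate, and under independence the mass and aggregate determine the profile.

Let $A=0$, and let $y$ be an NE. For a full participant $k$, put $w=\alpha_k/S$. Then $d_k\le(1-w)^2D^2$, so

$$
\alpha_kd_k/S\le w(1-w)^2D^2\le\tfrac4{27}D^2\le\alpha_k\kappa_k .
$$

Together with (4), this shows that $d_k=\kappa_kS$ for every participant. The optimal value at $s=S$ is therefore zero, and it is attained by a nonzero profile. Lemma 4.1(iii) gives $S=\bar s$.

Let $A>0$. By (4), overpaid clients participate fully. If there are no underpaid clients, we are done. If an underpaid client $k$ participates, then

$$
A\kappa_k<S\kappa_k\le d_k\le D^2\le A\kappa_{(2)} .
$$

So $\kappa_k$ equals the smallest positive net cost, $\kappa_{(1)}$. Two equilibria $y,y'$ with masses $S,S'$ thus satisfy $\kappa^\top(y-y')=\kappa_{(1)}(S-S')$. Adding the optimality inequalities for $y\in Y(S)$ and $y'\in Y(S')$ gives $(S-S')\,\kappa^\top(y-y')\le0$. Hence $S=S'$.

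**A construction for (ii) and (iii).** Take clients $i,j$ with $0<\kappa_i<\kappa_j$, and a nonempty set $C$ of other clients with total weight $a$. Assume that all remaining clients are underpaid. Let $y_i=y_j=\eta$ with $0<\eta<\min\{\alpha_i,\alpha_j\}$. Let $C$ participate fully and the rest abstain, so that $S=a+2\eta$.

Put $r_i=\sqrt{\kappa_iS}$ and $r_j=\sqrt{\kappa_jS}$. For a unit vector $e$, set

$$
\mu_i=r_ie,\qquad\mu_j=r_je,\qquad\mu_k=z:=-\frac\eta a(\mu_i+\mu_j)\quad(k\in C),
$$

and place the other clients at $0$. Then $m(y)=0$ and $\Gamma_{\{i,j\}}(0)=r_ir_j>0$. The profile is a strictly complementary NE provided that

$$
\kappa_kS<\|z\|^2\qquad(k\in C). \tag{11}
$$

We make the embeddings independent by three small changes, each using new orthogonal directions. First rotate $\mu_j$ about $0$ and recompute $z$. Next spread $C$ into a simplex with weighted mean $z$. Finally, displace each nonparticipant in its own direction.

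These changes preserve $m(y)=0$ and the equalities for $i$ and $j$. If they are small enough, they also preserve all the strict inequalities. Proposition 5.1 then gives three equilibria, and $D$ is arbitrarily close to

$$
r_j+\eta(r_i+r_j)/a .
$$

**(ii)** Let $C$ be the set of overpaid clients, so that (11) holds. Choose $i,j$ with $\kappa_i=\kappa_{(1)}$ and $\kappa_j=\kappa_{(2)}$. As $\eta\to0$, the displayed diameter tends to $\sqrt{A\kappa_{(2)}}$.

**(iii)** Take $C=\{k\}$ and write $r=r_i$. Let $\kappa_j\downarrow\kappa_i$, take $\kappa_k$ just below $\|z\|^2/S$, and give the nonparticipants large net costs.

If $\alpha_i=\alpha_j=4\alpha_k$ and $\eta=\alpha_k$, then $D^2\to9r^2$ and $\min_l\alpha_l\kappa_l\to4r^2/3$. Their ratio tends to $27/4$.

For arbitrary weights, let $k$ have the smallest weight and take $\eta=\alpha_k/2$. Then $D^2\to4r^2$ and $\min_l\alpha_l\kappa_l\to r^2/2$. Their ratio tends to $8$. ∎

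## I Proof for Theorem 5.8 (Exponentially Many Equilibria)

Write $N=2n+2$, and let $T$ be the probability simplex in $\mathbb R^{2n+1}$. We construct a quadratic whose gradient points inward around $2^n$ points of $T$. We then approximate this gradient by the clients' incentives.

**1) A quadratic with $2^n$ maximizers.** For $\tau=(\tau_0,\dots,\tau_{n-1})\in\mathbb R^n$ and $\tau_n=0$, put

$$
a_k=1+\tau_k-2\tau_{k-1},\qquad b_k=1+\tau_k+2\tau_{k-1}\qquad(1\le k\le n).
$$

Telescoping gives

$$
-\sum_{k=1}^n4^{-k}a_kb_k=\tau_0^2-\sum_{k=1}^n4^{-k}(1+2\tau_k). \tag{12}
$$

Let $L$ be the image of the injective affine map

$$
\tau\mapsto\frac1{4n}\Big(a_1,b_1,\dots,a_n,b_n,\ 4n-\sum_k(a_k+b_k)\Big).
$$

It lies in the hyperplane $\mathbf 1^\top w=1$, so affine functions on $L$ extend to linear functions. Hence there are vectors $t,\ell$ such that

$$
\Pi_0(w)=\tfrac23(t^\top w)^2+\ell^\top w
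$$

agrees with (12) on $L$.

On $L\cap T$ we have $\Pi_0\le0$, with equality exactly when $\tau_{k-1}=\pm(1+\tau_k)/2$ for all $k$. For each choice of signs, backward induction gives $|\tau_k|<1$. It follows that $a_k,b_k\ge0$ and $a_k+b_k<4$. The sign choices thus give exactly $2^n$ distinct maximizers of $\Pi_0$ on $L\cap T$.

**2) Extension to $T$.** Choose $r>0$ so small that the closed balls of radius $r$ about these maximizers are disjoint. Also require that $2w-w^*\in T$ whenever $w^*$ is a maximizer, $w\in T$ and $\|w-w^*\|=r$. If such a $w$ lies in $L$, then, since $\Pi_0$ is quadratic,

$$
\nabla\Pi_0(w)^\top(w^*-w)=\tfrac12\big[\Pi_0(w^*)-\Pi_0(2w-w^*)\big]>0 .
$$

Let $E$ be the orthogonal projection onto $(\operatorname{span}L)^\perp$. On $T$, it vanishes exactly on $L\cap T$. Put

$$
G=ME+\eta\,\mathrm{Id},\qquad\Pi(w)=\Pi_0(w)-2w^\top Gw .
$$

The term $ME$ adds $4M\|Ew\|^2$ to the inner product above. By compactness, we can choose $M$ large and then $\eta>0$ small so that, for each of the $2^n$ points $w^*$,

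$$
\nabla\Pi(w)^\top(w^*-w)>0\qquad\text{whenever }w\in T,\ \|w-w^*\|=r. \tag{13}
$$

**3) The federation.** Choose vectors $u_1,\dots,u_{2n+1}$ with Gram matrix $G$. They are linearly independent because $G$ is positive definite. Let $e$ be a unit vector orthogonal to them.

Client $0$ is overpaid and has weight $A$ and embedding $0$. For $1\le i\le2n+1$ and small $\epsilon>0$, set

$$
\alpha_i=\frac{1-A}{2n+1},\qquad\mu_i=(1+\epsilon t_i)e+\epsilon u_i,
$$

$$
\kappa_i=\frac1{8A}\exp\!\big(4\epsilon t_i+\epsilon^2(4\|u_i\|^2-4t_i^2-\ell_i)\big).
$$

These embeddings are independent. Fix $A$ so small that $2A<\alpha_i$ and $8A<\frac{27}8\alpha_i^3(1-\alpha_i)^4$. As $\epsilon\to0$, we have $D\to1$ and $\kappa_i\to1/(8A)$. So (3) holds for all small $\epsilon$, provided $|\kappa_0|$ is large.

**4) The clients' incentives.** For $w\in T$ and $\zeta$ in a bounded interval, put $\xi=\frac12+\epsilon\zeta$. Consider the profile

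$$
y_0=A,\qquad y_i=\xi Sw_i,\qquad S=\frac{A}{1-\xi}=\frac{2A}{1-2\epsilon\zeta}.
$$

For small $\epsilon$, every $y_i$ with $i\ge1$ is below $2A<\alpha_i$. Write $\bar t=t^\top w$ and $\bar u=\sum_iw_iu_i$. Then

$$
2(\mu_i-m)=\big(1+\epsilon(2t_i-\bar t-2\zeta)-2\epsilon^2\zeta\bar t\,\big)e+\epsilon\big(2u_i-(1+2\epsilon\zeta)\bar u\big).
$$

Let $g_i=\log\big(d_i/(\kappa_iS)\big)$. Taylor expansion gives, uniformly in $w$ and $\zeta$,

$$
g_i=-\epsilon(2\bar t+6\zeta)+\epsilon^2\big[4t_i(\bar t+2\zeta)-4(Gw)_i+\ell_i+\chi(w,\zeta)\big]+O(\epsilon^3), \tag{14}
$$

where $\chi$ does not depend on $i$.

The function $\epsilon^{-1}w^\top g$ extends smoothly to $\epsilon=0$, where it equals $-2\bar t-6\zeta$. The implicit function theorem and compactness of $T$ give a continuous choice $\zeta_\epsilon(w)=-\bar t/3+O(\epsilon)$ for which $w^\top g=0$. Write $g(w)$ for the resulting vector.

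With this choice, the terms of the bracket in (14) other than $\chi$ tend to $\frac43t_i\bar t-4(Gw)_i+\ell_i=\partial_i\Pi(w)$. Terms independent of $i$ vanish when paired with a difference of two points of $T$. Therefore

$$
\epsilon^{-2}g(w)^\top(w'-w)\to\nabla\Pi(w)^\top(w'-w)\qquad\text{uniformly for }w,w'\in T. \tag{15}
$$

**5) The equilibria.** Fix $w^*$, and let $T^*=\{w\in T:\|w-w^*\|\le r\}$. This set is compact and convex, and $g$ is continuous. By the Hartman–Stampacchia theorem [18], some $w\in T^*$ satisfies

$$
g(w)^\top(w'-w)\le0\qquad\text{for all }w'\in T^* .
$$

For small $\epsilon$, taking $w'=w^*$ and using (13) and (15) rules out $\|w-w^*\|=r$. The ball constraint is thus inactive, and the inequality holds for all $w'\in T$.

It follows that $g_i\le w^\top g=0$ for every $i$, with equality when $w_i>0$. These are the conditions (4) for clients $1,\dots,2n+1$. Client $0$ satisfies (4) because it is overpaid and participates fully. The $2^n$ disjoint balls give distinct vectors $w$, and hence distinct equilibria. ∎

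## J Proof for Corollary 5.9 (Unique Implementation)

By (2) and (4), $y$ is an NE exactly when

$$
p_i\ge c_i-\theta_i\ \text{ if }y_i>0,\qquad\quad p_i\le c_i-\theta_i\ \text{ if }y_i<\alpha_i .
$$

Together with $p\ge0$, these inequalities give the feasibility condition and the smallest scheme.

Since the embeddings are independent and at least two clients participate, every $\theta_i$ is positive. The stated scheme therefore has $p_i<c_i$ for all $i$. Theorem 5.3 shows that $y$ is its only NE. ∎
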